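# Minimax Estimation of Derivatives from Randomly Timed Repeated Measurements with a Smooth Correlation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimation of $g^{(p)}(x)$ from $m$ subjects, each observed without measurement error at $n$ independent random times whose density is bounded above and below. The regression function $g$ has Hölder smoothness $r>p$, and the within-subject errors are stationary, Gaussian, and smoother than $g$. For spectral densities decaying like $\exp(-|\omega|^\alpha)$, $\alpha>1$, and $n\to\infty$, we find the exponent of the minimax mean squared error. We also find thresholds on $n$ beyond which this error is asymptotically that of continuously observed curves. For the correlation function $\exp(-u^2/\beta)$ and $p+\frac12<r<2p+1$, the threshold is
$$n\sim\frac{2p+1-r}{r-p}\cdot\frac{\log m}{\log\log m}.$$
The estimator is linear, and requires neither normality nor knowledge of the design density. For fixed $n>r+1$ and known design density, the minimax error has exact order $m^{-1}+(m\log^{n-2}m)^{-2(r-p)/(r+1)}$. Orders $p=1$ and $p=2$ are worked out explicitly.

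## 1. Introduction

Suppose that each subject departs from a population growth curve in a very smooth way. One may ask how many measurements per subject are needed before a derivative of that curve can be estimated as well as if every subject had been observed continuously. We study this question in the model of Holiday and Hart (1987), with their common design replaced by times drawn separately for each subject:
$$Y_s(X_{st})=g(X_{st})+e_s(X_{st}),\qquad s=1,\dots,m;\quad t=1,\dots,n.\tag{1.1}$$
As in their model, there is no additional measurement error. The following conditions are in force throughout.

(i) The $X_{st}$ are independent with density $\varphi$ on $[0,1]$, where $1/c_0\le\varphi\le c_0$.

(ii) The $e_s$ are independent copies of a zero-mean process $e$, are independent of the times, and have covariance $\sigma^2\gamma(u-v)=\int e^{i\omega(u-v)}S(\omega)\,d\omega$.

(iii) $p\ge0$ is an integer, $r>p$ is real, $x\in[0,1]$, and $\|g\|_r\le L$.

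Here $\|g\|_r$ is the largest of the suprema of $|g^{(j)}|$, $0\le j<r$, and the Hölder constant of $g^{(\lceil r\rceil-1)}$ with exponent $r-\lceil r\rceil+1$. When it is finite, write
$$v_j=\operatorname{Var}[e^{(j)}(x)]=(-1)^j\sigma^2\gamma^{(2j)}(0).$$
If whole curves were available, the average of their $p$th derivatives would have mean squared error (MSE) $v_p/m$. We compare this with
$$R(m,n)=\inf_T\ \sup_{\|g\|_r\le L}E[T-g^{(p)}(x)]^2,$$
computed for Gaussian errors. The infimum is over all estimators, including those that use $S$ and $\varphi$. Our upper bounds use only second moments of the errors.

Our main concern is with correlation functions for which, with positive constants $c,C$,
$$c\exp(-C|\omega|^\alpha)\le S(\omega)\le C\exp(-c|\omega|^\alpha),\qquad\alpha>1.\tag{1.2}$$
Holiday and Hart's example of a smooth correlation function, $\exp(-u^2/\beta)$, has $\alpha=2$. Put $\kappa=1-1/\alpha$ and
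$$h_*=\max\{(mn^{\kappa n})^{-1/(r+1)},\ (mn)^{-1}\}.\tag{1.3}$$
We prove that, under (1.2) and as $m,n\to\infty$, $R(m,n)$ behaves like $v_p/m+h_*^{2(r-p)}$. The first term has its exact constant, and the second is correct to within a factor $m^{o(1)}$. It follows that the number of measurements needed for an MSE of order $1/m$ is bounded if $r>2p+1$, a definite multiple of $\log m/\log\log m$ if $p+\frac12<r<2p+1$, and a power of $m$ if $r<p+\frac12$.

The reason is that a divided difference of high order nearly annihilates $e_s$. It therefore gives a nearly exact linear equation among several values of $g$. Since $g$ is rough, such a difference does not approximate any derivative of $g$, and one equation says little. The equations from all subjects, however, form a sparse random system. This system determines $g$ to resolution $h$, apart from a polynomial, once there are enough accurate equations for each interval of length $h$.

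After reviewing earlier work, we analyze this system in Section 3. Sections 4 and 5 treat increasing and fixed $n$, and Section 6 gives the thresholds.

## 2. Recent Developments

All results in this section are restated in our notation. Hart and Wehrly (1986) expanded the MSE of kernel estimators of $g$ under a design common to all subjects. Holiday and Hart (1987) did the same for derivatives. For smooth $\gamma$ they found the leading variance terms $v_1/m$ and $v_2/m$, and they noted that their bandwidth calculation does not cover this case. Benhenni and Degras (2014) obtained expansions for local polynomial estimators. The basic optimality result concerns $p=0$.

**Theorem (2.1) -- Cai and Yuan (2011).** Suppose $E\int[Y_s^{(r)}]^2$ is bounded and independent measurement errors of fixed positive variance are added to the observations. The optimal rate for the integrated squared error in estimating $g$ is $m^{-1}+n^{-2r}$ under a regular common design. Under independent random times it is $m^{-1}+(mn)^{-2r/(2r+1)}$.

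Berger and Holzmann (2025) treat derivatives on a common grid. With Gaussian measurement errors and paths of smoothness exceeding $p$, their optimal rate in supremum norm is
$$\max\{n^{-(r-p)},\ [\log(mn)/(mn)]^{(r-p)/(2r+1)},\ m^{-1/2}\}.$$
For random times, Kassi and Patilea (2025) and Patilea and Saidi (2026) give nonasymptotic bounds with the nonparametric term of Theorem (2.1). The lower bound in the latter paper assumes a measurement error variance bounded away from zero. In all these rates, parametric accuracy requires $n$ to grow like a power of $m$.

Wang (2003) used within-subject correlation to reduce the variance constant of a kernel estimator, by subtracting a preliminary fit at the subject's other times. Section 5 uses the same idea together with a multilevel correction of residuals, like that of Krieg (2019) for Monte Carlo approximation.

In Section 3 we pass from an inequality for functions to a linear estimator by the duality familiar from optimal recovery (Donoho, 1994). We also use the standard counting proof that random graphs expand (see Hoory, Linial, and Wigderson, 2006). The following bound is applied as in Cohen, Davenport, and Leviatan (2013).

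**Theorem (2.2) -- Tropp (2012).** Let $U_1,\dots,U_M$ be independent random vectors in $\mathbb R^d$ with $E[U_lU_l']=I$ and $|U_l|^2\le B$. The smallest eigenvalue of $\sum_lU_lU_l'$ is at least $M/2$, except with probability at most $d\exp\{-M/(8B)\}$.

## 3. An MSE Bound for Arbitrary Order p

Let $k$ be an integer with $r<k\le n-1$ and $v_k<\infty$, and let $\Pi$ be the polynomials of degree less than $k$. For distinct points $z=(z_0,\dots,z_k)$ in $[0,1]$, put
$$d_i(z)=\prod_{j\ne i}(z_i-z_j),\qquad f[z]=\sum_i\frac{f(z_i)}{d_i(z)},\qquad\Delta(z)=\sum_i\frac1{|d_i(z)|}.$$
The divided difference $f[z]$ vanishes on $\Pi$. If $P\in\Pi$ interpolates $f$ at $z'=(z_1,\dots,z_k)$, then
$$d_0(z)f[z]=f(z_0)-P(z_0).\tag{3.1}$$
For smooth $f$, the Hermite–Genocchi formula expresses $f[z]$ as an average of values of $f^{(k)}/k!$. Applied in mean square, it gives
$$E\,e[z]^2\le\tau^2,\qquad\tau=v_k^{1/2}/k!.\tag{3.2}$$

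Write $|f|_I$ for the root mean square of $f$ over an interval $I$. For $P\in\Pi$ and $I$ of length $b$, the Legendre expansion and Markov's polynomial inequality give
$$\sup_I|P|\le k|P|_I,\qquad\sup_I|P'|\le(2k^2/b)\sup_I|P|.\tag{3.3}$$
For dyadic $b=1,\frac12,\frac14,\dots$, divide $[0,1]$ into cells of length $b$. Let $Q_b$ be the $L^2$ projection onto the functions that agree with a member of $\Pi$ on each cell. Derivatives of such functions are taken within cells. Let $I_b$ be the cell containing $x$.

Split each subject's times, in order of index, into $N=\lfloor n/(k+1)\rfloor$ groups of size $k+1$, discarding any remainder. This gives $M=mN$ independent vectors $Z_1,\dots,Z_M$. Fix $\eta>0$ and $c_1>0$, let $h$ be dyadic, and assume in this section that, as $m\to\infty$,
$$k=o(\log m),\qquad M\le m^{c_1},\qquad Mh\ge m^\eta.\tag{3.4}$$
Let $b_0$ be the smallest dyadic number in $[h,1]$ with $Mhb_0^k\ge m^\eta$. Then
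$$Mb_0^{k+1}\ge m^\eta,\qquad b_0^k\le h^k+2^km^\eta/(Mh).\tag{3.5}$$

We write $U\lesssim V$ for $U\le C^kV$, where $C$ depends only on $p,r,c_0,c_1,\eta$. Note that $C^k=m^{o(1)}$. An event has *overwhelming probability* if its complement has probability $O(m^{-a})$ for every $a$. Subtracting a Taylor polynomial on each cell and using (3.3), we have
$$\sup|(g-Q_hg)^{(j)}|\lesssim h^{r-j}\|g\|_r,\qquad0\le j\le p.\tag{3.6}$$

The first lemma supplies well-separated interpolation nodes. Divide an interval $I$ into $2k$ equal parts, and let $A(I)$ be the set of $z'\in I^k$ with one coordinate in each even-numbered part. Call $z$ *admissible for $I$* if $z\in I\times A(I)$.

**Lemma (3.1)** If $I$ has length $b$, then $A(I)$ has volume at least $(b/2e)^k$. For admissible $z$, we have $|d_0|\le b^k$ and $|d_0|\Delta\le(4e)^k$.

*Proof:* The volume is $k!(b/2k)^k$, and the bound on $d_0$ is immediate. Order $z_1<\dots<z_k$, so that $|z_i-z_j|\ge|i-j|b/(2k)$. Then
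$$\sum_{i=1}^k\Big|\frac{d_0}{d_i}\Big|\le\sum_{i=1}^k\frac{(2k)^{k-1}}{(i-1)!(k-i)!}=\frac{(4k)^{k-1}}{(k-1)!}\le4^{k-1}e^k.$$
The term $i=0$ adds one. ∎

The next two lemmas control $f_b=Q_hg-Q_bg$ in terms of
$$\Theta(g)=\Big\{\sum_{l=1}^Mg[Z_l]^2\Big\}^{1/2}.$$

**Lemma (3.2)** With overwhelming probability, for all $g$ and all dyadic $b\in[b_0,1]$,
$$|f_b|_{I_b}\lesssim h^r\|g\|_r+b^{(k-1)/2}M^{-1/2}\Theta(g).$$

*Proof:* Fix $b$ and put $I=I_b$. Let $\rho_lf=d_0(Z_l)f[Z_l]$ if $Z_l$ is admissible for $I$, and $\rho_lf=0$ otherwise. Let $V$ be the range of $Q_h-Q_b$, restricted to $I$. Its members are orthogonal to $\Pi$, and its dimension is at most $k/h\le kM$.

For $f\in V$, integrate the square of (3.1) first over $z_0\in I$ and then over $z'\in A(I)$. Together with Lemma (3.1) and (3.3), this gives
$$E(\rho_lf)^2\gtrsim b^k\int_If^2,\qquad(\rho_lf)^2\lesssim h^{-1}\int_If^2.$$
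Apply Theorem (2.2) in a basis of $V$ that is orthonormal for the form $E(\rho_lf)^2$. We may take $B\lesssim1/(hb^k)$, so $M/B\ge m^{\eta-o(1)}$. With overwhelming probability, therefore,
$$Mb^{k+1}|f|_I^2\lesssim\sum_l(\rho_lf)^2\qquad\text{for all }f\in V.$$
By the binomial Chernoff bound, the number of admissible groups is $\lesssim Mb^{k+1}$, also with overwhelming probability.

Since $\rho_lf_b=\rho_lg-\rho_l(g-Q_hg)$, Lemma (3.1) and (3.6) now yield
$$Mb^{k+1}|f_b|_I^2\lesssim b^{2k}\Theta(g)^2+Mb^{k+1}h^{2r}\|g\|_r^2.$$
There are only $O(\log m)$ values of $b$. ∎

A mean square bound still permits a tall, narrow peak at $x$. We exclude this by showing that a large value in one cell forces large values in many others.

**Lemma (3.3)** With overwhelming probability, for all $g$,
$$\sup_{I_{b_0}}|f_{b_0}|\lesssim\lambda,\qquad\text{where }\lambda=h^r\|g\|_r+b_0^k\Theta(g).$$

*Proof:* Put $I=I_{b_0}$ and $f=f_{b_0}$. The interval $I$ consists of $J=b_0/h\le m^{c_1}$ cells of length $h$. Divide each cell into $4k^2$ equal pieces. We first show that the design has the following property with overwhelming probability.

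(E) Let $B$ be any set of at most $J/(4k)$ cells, and let $B'$ be any nonempty set of pieces with $\#B'\ge m^{-\eta/2}\#B$. Then some group admissible for $I$ has $z_0$ in $B'$ and none of $z_1,\dots,z_k$ in $B$.

The proportion of $A(I)$ having a coordinate in $B$ is at most $2k\,\#B/J\le\frac12$. If $\#B'=j$, a given group thus qualifies with probability $\gtrsim jhb_0^k$. The probability that none qualifies is at most $\exp(-jm^{\eta-o(1)})$. The number of pairs $(B,B')$ with this $j$ is at most
$$(4k^2J)^j(J+1)^{jm^{\eta/2}}\le\exp(jm^{\eta/2+o(1)}).$$
The $o(1)$ terms do not depend on $j$, so summing over $j\ge1$ proves the assertion.

Now assume (E) and the conclusion of Lemma (3.2), and suppose $\lambda>0$. By (3.5), $|f|_I\lesssim\lambda$. For each admissible group, $|d_0f[z]|\lesssim\lambda$. Hence, by Lemma (3.1),
$$|f(z_0)|\le H\{\lambda+\max_{i\ge1}|f(z_i)|\},\qquad1\le H\lesssim1.\tag{3.7}$$

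Let $B(y)$ be the set of cells on which $\sup|f|>y$. By (3.3), $y^2\,\#B(y)\lesssim J\lambda^2$. There is therefore a $y_0$ with $\lambda\le y_0\lesssim\lambda$ and $\#B(y_0)\le J/(4k)$.

Take $y\ge y_0$. By the second inequality in (3.3), each cell of $B(4Hy)$ contains a piece throughout which $|f|>2Hy$. Let $B'$ consist of one such piece from each of these cells. By (3.7), no admissible group has $z_0$ in $B'$ and all other coordinates outside $B(y)$. Property (E) then implies
$$\#B(4Hy)\le m^{-\eta/2}\,\#B(y).$$
After $\lceil2c_1/\eta\rceil+1$ repetitions the set is empty. This number of steps is fixed, so $\sup_I|f|\lesssim\lambda$. ∎

We can now define the estimator. Let $\Gamma_lf$ be the $p$th derivative at $x$ of the polynomial interpolating $f$ at all $k+1$ points of $Z_l$. Let $\bar\Gamma$ be the average of $\Gamma_l$ over the $\lceil(1-2^{-k})M\rceil$ groups with the smallest $\Delta(Z_l)$. Put
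$$T=\bar\Gamma Y+\sum_{l=1}^Mw_lY[Z_l],\tag{3.8}$$
where in each term $Y$ is the curve of the subject to whom the group belongs. Thus $T$ is an average of individual derivative estimates, with a correction for bias.

To choose the weights, let
$$\mathcal B(w)=\sup_{\|g\|_r\le1}\Big|g^{(p)}(x)-\bar\Gamma g-\sum_lw_lg[Z_l]\Big|,$$
$$a_1=h^{r-p}\log m,\qquad a_2=M^{-1/2}+h^{-p}b_0^k\log m.$$
Take the $w$ that minimizes the strictly convex function $\mathcal B(w)^2/a_1^2+|w|^2/a_2^2$. This construction does not use $\gamma$, $\sigma$, $L$, or $\varphi$.

**Theorem (3.1)** Assume (i)–(iii), $r<k\le n-1$, $v_k<\infty$, and (3.4). With overwhelming probability the design is such that, conditionally on it,

(a) $\quad|\operatorname{Bias}(T)|\le C^kLh^{r-p}\log m$ whenever $\|g\|_r\le L$, and

(b) $\quad\operatorname{Var}(T)^{1/2}\le(1-2^{-k})^{-1}(v_p/m)^{1/2}+C^k\tau\{m^{-1/2}+N^{1/2}h^{-p}b_0^k\log m\}$.

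*Proof:* Besides the two preceding lemmas, we need two facts about the design, each of overwhelming probability. First, the Chernoff bound shows that every cell of length $h$ contains $\lesssim Mh$ of the grouped times.

Second, $E\Delta(Z_l)^{1/2}\le(k+1)(3c_0)^k$, so $P\{\Delta(Z_l)>C^k\}\le2^{-k-1}$ for a suitable $C$. By Hoeffding's inequality, all groups used in $\bar\Gamma$ then have $\Delta\lesssim1$. For these groups, Lagrange's formula shows that the coefficients of $\Gamma_l$ have absolute sum at most $k^p\Delta\lesssim1$.

We claim that, for every $g$,
$$|g^{(p)}(x)-\bar\Gamma g|\lesssim a_1\|g\|_r+a_2\Theta(g).\tag{3.9}$$
Let $\zeta=g-Q_1g$. The left side equals $|\zeta^{(p)}(x)-\bar\Gamma\zeta|$, and
$$\zeta=(g-Q_hg)+f_{b_0}+\sum_{b_0<b\le1}Q_{b/2}f_b,$$
the sum being over dyadic $b$. From (3.3), (3.6), and Lemmas (3.2) and (3.3),
$$|\zeta^{(p)}(x)|\lesssim h^{-p}\lambda+\sum_{b_0<b\le1}\{b^{-p}h^r\|g\|_r+b^{(k-1)/2-p}M^{-1/2}\Theta(g)\}.$$
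If $k>2p+1$, the coefficients of $\Theta(g)$ in the sum add to $O(M^{-1/2})$. Otherwise each is at most $b_0^{k-p}\le h^{-p}b_0^k$, by (3.5). In both cases $|\zeta^{(p)}(x)|$ obeys the bound in (3.9).

For the other term, the two facts about the design, followed by (3.3) and (3.6), give
$$|\bar\Gamma\zeta|\lesssim h\sum_{\text{cells}}\sup_{\text{cell}}|\zeta|\lesssim h^r\|g\|_r+|f_1|_{[0,1]}.$$
Lemma (3.2) with $b=1$ completes the proof of (3.9).

Regard $g^{(p)}(x)-\bar\Gamma g$ as a linear functional of the pair $(g,y)$ with $y=(g[Z_l])_{l\le M}$. By the Hahn–Banach theorem, it extends to all pairs $(g,y)$ with bound $C^k(a_1\|g\|_r+a_2|y|)$. The part of the extension acting on $y$ is a vector $w$ with $|w|\lesssim a_2$ and $\mathcal B(w)\lesssim a_1$. The minimizing $w$ satisfies the same bounds, which proves (a).

For (b), independence of subjects, (3.2), and the Cauchy–Schwarz inequality bound the standard deviation of the sum in (3.8) by $\tau N^{1/2}|w|$.

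The mean square Taylor polynomial of $e$ at $x$, of degree $k-1\ge p$, has a remainder with standard deviation at most $\tau$ on $[0,1]$. Each $\Gamma_le$ used in $\bar\Gamma$ therefore has standard deviation at most $v_p^{1/2}+C^k\tau$. No subject has total weight above $1/\{(1-2^{-k})m\}$ in $\bar\Gamma$. Adding the standard deviations of the two parts of $T$ gives (b). ∎

From now on $T$ is truncated to $[-L,L]$ when unconditional risk is computed. This cannot increase its error, and the exceptional designs then contribute $o(1/m)$ to the MSE.

## 4. The Minimax MSE When n Increases

We begin with three lemmas for the lower bound. In them the errors are Gaussian, and $d_i$ is formed from all $n$ times of a subject.

**Lemma (4.1)** For $0<q\le1$, let $\tau_*=(q/2)^n\inf_{|\omega|\le nq}S(\omega)^{1/2}$. The conditional standard deviation of $e(z_0)$ given $e(z_1),\dots,e(z_{n-1})$ is at least $\tau_*|d_0(z)|$.

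*Proof:* We may assume $\tau_*>0$. The function
$$F(u)=\frac{\sin q(u-z_0)}{q(u-z_0)}\prod_{j=1}^{n-1}\frac{\sin q(u-z_j)}{\sin q(z_0-z_j)}$$
equals one at $z_0$ and zero at the other times. It has the form $\int e^{i\omega u}\hat F(\omega)\,d\omega$ with $\hat F$ supported in $[-nq,nq]$. Since $|\sin qu|\ge q|u|/2$ for $|u|\le1$, Plancherel's theorem gives $\int|\hat F|^2\le(2/q)^{2n}d_0^{-2}$.

For any coefficients $y_j$ with $y_0=1$, the Cauchy–Schwarz inequality yields
$$1=\Big|\sum_jy_jF(z_j)\Big|^2\le\int\frac{|\hat F|^2}{S}\cdot\operatorname{Var}\Big[\sum_jy_je(z_j)\Big].$$
Minimize over the remaining $y_j$. ∎

**Lemma (4.2)** Suppose $\tau_*>0$. Let $U$ be a product of $n-1$ independent uniform variables on $[0,1]$. For $0<h\le1$, put
$$\delta(h)=2c_0nh\,E\min\{1,(y/U)^2\},\qquad y=n(2c_0)^{n-1}h^r/\tau_*.$$
If $m\delta(h)\le\frac12$, then $R(m,n)\ge ch^{2(r-p)}$, where $c>0$ depends only on $p,r,L$.

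*Proof:* Choose a smooth $K$ supported in $[-1,1]$, with $|K|\le1$ and $K^{(p)}(0)\ne0$. Scale it so that $g_1(u)=h^rK((u-x)/h)$ satisfies $\|g_1\|_r\le L$ for all $h\le1$.

Given one subject's times, the Hellinger affinity between $g=0$ and $g=g_1$ is $\exp(-D^2/8)$, where $D$ is the Mahalanobis length of the vector of values of $g_1$. The diagonal elements of the inverse covariance matrix are the reciprocals of the conditional variances. Hence, by Lemma (4.1) and the triangle inequality,
$$D\le n\max_i\frac{|g_1(z_i)|}{\tau_*|d_i|}.$$
The $i$th ratio vanishes unless $|z_i-x|\le h$, an event of probability at most $2c_0h$. Given $z_i$, the product $|d_i|$ is stochastically at least $U/(2c_0)^{n-1}$. It follows that $E\min(1,D^2)\le\delta(h)$.

The affinity for the whole sample is thus at least $(1-\delta(h))^m\ge\frac12$. By Le Cam's inequality (Tsybakov, 2009, Ch. 2), the minimum of the two densities has integral at least $\frac18$. The larger of the two risks is therefore at least $g_1^{(p)}(x)^2/32$. ∎

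**Lemma (4.3)** If $v_k<\infty$ for some integer $k>r$, then $R(m,n)\ge(1-o(1))v_p/m$, uniformly in $n$.

*Proof:* Let $\psi(u)=\operatorname{cov}[e(u),e^{(p)}(x)]/v_p$. Then $\|\psi\|_r<\infty$ and $\psi^{(p)}(x)=1$. Consider $g=\theta\psi$ with $|\theta|\le L/\|\psi\|_r$, and write
$$Y_s=\{\theta+e_s^{(p)}(x)\}\psi+\{e_s-e_s^{(p)}(x)\psi\}.$$
The second term is independent of the first, and its law does not involve $\theta$. The data thus carry no more information than $m$ independent $N(\theta,v_p)$ variables. The van Trees inequality (Gill and Levit, 1995), with a fixed prior of finite Fisher information $I_0$ on the interval of $\theta$, bounds the risk below by $(m/v_p+I_0)^{-1}$. ∎

The main result follows by combining these lemmas with Theorem (3.1).

**Theorem (4.1)** In model (1.1), assume (i)–(iii) and (1.2), and let $n=n(m)\to\infty$ as $m\to\infty$. Let $h_*$ be given by (1.3). For every $\varepsilon>0$ and all sufficiently large $m$,

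(a) $\quad R(m,n)\le(1+o(1))\,v_p/m+m^{\varepsilon}h_*^{2(r-p)}$, and

(b) $\quad R(m,n)\ge\max\{(1-o(1))\,v_p/m,\ m^{-\varepsilon}h_*^{2(r-p)}\}$.

Bound (a) is attained by the truncated estimator (3.8), whether or not the errors are Gaussian, with $k$, $h$, and $\eta$ depending only on $m,n,p,r,\alpha,\varepsilon$.

*Proof:* (a) We may suppose $\varepsilon<1$. We may also suppose $n\le\lceil m^{1/(r-p)}\rceil$, since at that value the second term is already $o(1/m)$ and further observations can be discarded. Take
$$k=\min\{n-1,\ \lceil c_2\log m/\log\log m\rceil\}.$$
Then $k\to\infty$ and $k=o(\log m)$. By (1.2), $v_k\le C^kk^{2k/\alpha}$, so $\tau\le C^kk^{-\kappa k}$. In particular, $C^k\tau\to0$ for every fixed $C$.

For a small $\eta>0$, take the dyadic $h$ in $[m^{2\eta}h_*,2m^{2\eta}h_*)$. Since $M\ge mn/(2k+2)$, condition (3.4) holds. We claim that eventually
$$\tau N^{1/2}b_0^k\le2h^r.\tag{4.1}$$

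If $k=n-1$, then $N=1$ and $\tau/m\le m^{o(1)}h_*^{r+1}\le m^{-2\eta+o(1)}h^{r+1}$. In this case (4.1) follows from (3.5). If $k<n-1$, then $\tau\le m^{-\kappa c_2+o(1)}$. A sufficiently large $c_2$ makes $\tau n^{1/2}\le(mn)^{-r}\le h^r$, and (4.1) again follows.

Theorem (3.1) now bounds the root MSE by $(1+o(1))(v_p/m)^{1/2}+m^{o(1)}h^{r-p}$. Square this using $(u+v)^2\le(1+1/\log m)u^2+(1+\log m)v^2$, and take $\eta$ small enough.

(b) The first bound is Lemma (4.3). For the second, take $q=n^{-\kappa}$ in Lemma (4.1). Then $(nq)^\alpha=n$, and (1.2) gives $\tau_*\ge C^{-n}n^{-\kappa n}$.

If $h_*=(mn)^{-1}$, apply Lemma (4.2) with $h=h_*/(4c_0)$, using $\delta(h)\le2c_0nh$.

Otherwise $n^{\kappa n-r-1}<m^r$, so $n=o(\log m)$. Take $h=m^{-\eta}h_*$. For fixed $0<\theta<1$,
$$E\min\{1,(y/U)^2\}\le y^\theta EU^{-\theta}=y^\theta(1-\theta)^{-(n-1)}.$$
Consequently
$$m\delta(h)\le m^{1+o(1)}h\,(h^rn^{\kappa n})^\theta\le m^{-\eta(r+1)+o(1)}h^{-r(1-\theta)}.$$
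Since $h\ge m^{-2-\eta}$, this tends to zero when $\theta$ is close enough to one. Lemma (4.2), with $2\eta(r-p)<\varepsilon$, completes the proof. ∎

## 5. The Minimax MSE When n Is Fixed

For fixed $n>r+1$ and known $\varphi$, the factor $m^{o(1)}$ can be identified. Each additional measurement multiplies the effective number of subjects in the nonparametric term by $\log m$. The gain comes from subjects whose times are clustered on several different scales.

In this section $k=n-1>r$, and constants may depend on all fixed features of the model. For dyadic $h$ and $f\in L^2[0,1]$, define
$$W_h(z)=1+h^r\Delta(z),\qquad N_h(f)^2=\int\frac{f[z]^2}{W_h(z)^2}\,dz,\qquad G(h)=\frac{h^{-r-1}}{\log^{k-1}(e/h)}.$$
The integral is over $[0,1]^n$. It is finite because $|f[z]|/W_h(z)\le h^{-r}\max_i|f(z_i)|$.

**Lemma (5.1)** For all $f$, $z$, and $0\le j\le p$,

(a) $\quad\sup|(Q_hf-Q_1f)^{(j)}|\le C\{1+h^{r-j}G(h)^{1/2}\}N_h(f)$, and

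(b) $\quad|(Q_hf)[z]|\le CG(h)^{1/2}W_h(z)N_h(f)$.

*Proof:* By homogeneity it suffices to treat $N_h(f)\le1$. Put $\epsilon=h^r$. For an interval $I$ of length $b$, let $\mu(I)=\min_{P\in\Pi}|f-P|_I$. If $|d_0|W_h\le B$ on $I\times A$, then (3.1) gives
$$\mu(I)^2\le B^2/\{b\operatorname{vol}(A)\}.\tag{5.1}$$
Let $b_1$ be dyadic with $b_1\le h^{r/k}<2b_1$, so that $b_1\ge h$. Taking $A=A(I)$ gives the first of the following bounds, and enlarging $I$ to length $b_1$ gives the second:
$$\mu(I)\le Cb^{(k-1)/2}\quad(b\ge b_1),\qquad\mu(I)\le C(\epsilon/b)^{1/2}\quad(b\le b_1).\tag{5.2}$$

Fix $\nu$ with $1/k<\nu<1/r$. We improve the second bound to
$$\mu(I)\le C(\epsilon/b)^{1/2}\log^{-(k-1)/2}(e/h)\qquad(b\le\min\{b_1,\epsilon^\nu\}).\tag{5.3}$$
Only $k\ge2$ and small $h$ need attention. By reflection, suppose that the left endpoint $u$ of $I$ is at most $\frac12$. Choose $\nu>\nu_1>\dots>\nu_k>0$ with sum one, and a small fixed $\theta>0$. Let $A$ consist of the points $z_i=u+\delta_i$ with
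$$\epsilon^{\nu_i+\theta}\le\delta_i\le\epsilon^{\nu_i}\quad(i\ge2),\qquad\epsilon\le\delta_1\cdots\delta_k\le2\epsilon.$$
Its volume is $\epsilon\{\theta\log(1/\epsilon)\}^{k-1}$.

For small $h$ we have $b\le\delta_1$, $2\delta_i\le\delta_{i+1}$, and $\delta_k\le\frac12$. Hence $|z_0-z_l|\le\delta_l$ and $|z_i-z_l|\ge\delta_l/2$ for distinct $i,l\ge1$. It follows that $|d_0|\le2\epsilon$ and $|d_0/d_i|\le2^{k-1}$. We may thus take $B=C\epsilon$ in (5.1), which proves (5.3).

On a cell $I$ of length $b$, (3.3) bounds the $j$th derivative of $Q_{b/2}f-Q_bf$ by $Cb^{-j}\mu(I)$. Summing over $h<b\le b_1$ gives
$$\sup|(Q_hf-Q_{b_1}f)^{(j)}|\le Ch^{r-j}G(h)^{1/2}.\tag{5.4}$$
Indeed, the terms with $b\le\epsilon^\nu$ are bounded by a geometric series of this size, by (5.3). The others are smaller by a power of $h$, since $r\nu<1$.

The terms with $b>b_1$ sum to $O(1)$ if $k>2j+1$. Otherwise their sum is at most $C\epsilon^{1/2}b_1^{-j-1/2}\log(e/h)$, which is within the bound (5.4) because $r<k$. This proves (a).

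For (b), let $P_i$ and $P_{i+1}$ be adjacent polynomial pieces of $Q_{b_1}f$. Compare each with the best polynomial on the union of their cells. By (5.2), the $j$th derivative of $P_{i+1}-P_i$ is at most $Cb_1^{(k-1)/2-j}$ there, for every $j\le k$.

On the $i$th cell put $F=P_i+\chi_i(P_{i+1}-P_i)$, where $\chi_i$ is a fixed smooth step from zero to one, constant near the endpoints and rescaled to that cell. On the last cell put $F=P_i$. Then $F$ is smooth, and
$$\sup|F^{(k)}|\le Cb_1^{-(k+1)/2}\le CG(h)^{1/2},$$
$$\sup|F-Q_{b_1}f|\le Cb_1^{(k-1)/2}\le Ch^rG(h)^{1/2}.$$
Finally, $|(Q_hf)[z]|\le\sup|F^{(k)}|/k!+\Delta(z)\sup|Q_hf-F|$. Now use (5.4) with $j=0$. ∎

**Theorem (5.1)** In model (1.1), assume (i)–(iii), and let $n>r+1$ be fixed. Suppose that $v_{n-1}<\infty$, that $S$ is bounded away from zero near the origin, and that $\varphi$ is known. Then, as $m\to\infty$,
$$R(m,n)\asymp m^{-1}+(m\log^{n-2}m)^{-2(r-p)/(r+1)}.$$
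The upper bound does not require Gaussian errors.

*Proof:* For the lower bound, a small fixed $q$ makes $\tau_*>0$. The variable $U$ of Lemma (4.2) has density $\log^{n-2}(1/u)/(n-2)!$. Hence $\delta(h)\le Ch^{r+1}\log^{n-2}(1/h)$ for small $h$. Apply that lemma with $h$ a small multiple of $(m\log^{n-2}m)^{-1/(r+1)}$, and use Lemma (4.3) for the term $m^{-1}$.

For the upper bound, let $V_h$ be the range of the projection $Q_h-Q_1$. These finite-dimensional spaces increase as $h$ decreases. By Lemma (5.1)(a), each coordinate of $(Q_h-Q_1)f$ is a bounded linear functional of $f[\cdot]/W_h\in L^2([0,1]^n)$. Take its Riesz representer in the closure of the set of such functions. This gives a $V_h$-valued function $\Psi_h$ with
$$(Q_h-Q_1)f=\int\Psi_h(z)\frac{f[z]}{W_h(z)}\,dz.$$
Representers depend linearly on the functional. Thus, for any linear functional $\Lambda$ on $V_h$,
$$|\Lambda((Q_h-Q_1)f)|\le BN_h(f)\ \text{ for all }f\quad\text{implies}\quad\int\Lambda(\Psi_h(z))^2\,dz\le B^2.\tag{5.5}$$

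Start with $\tilde g_1=0$. For $h=\frac12,\frac14,\dots$, take $m_h=\lceil C_1G(h)\rceil$ unused subjects and put
$$\tilde g_h=\tilde g_{2h}+\frac1{m_h}\sum_s\Psi_h(X_s)\frac{(Y_s-\tilde g_{2h})[X_s]}{W_h(X_s)\prod_t\varphi(X_{st})},$$
where $X_s$ is the vector of times of subject $s$. Since $\tilde g_{2h}\in V_h$, the error $\xi_h=\tilde g_h-(Q_h-Q_1)g$ has conditional mean zero given the earlier subjects.

Choose $D\ge\tau$ so that $\sup|g-Q_hg|\le Dh^r$ whenever $\|g\|_r\le L$. We prove by induction that
$$E(g-\tilde g_h)[z]^2\le4D^2W_h(z)^2\qquad\text{for all }z.\tag{5.6}$$
For $h=1$ this holds because $g[z]=(g-Q_1g)[z]$.

Suppose it holds at $2h$. Since $W_{2h}\le2^rW_h$, a new subject satisfies $E(Y_s-\tilde g_{2h})[z]^2\le(4^{r+1}+1)D^2W_h(z)^2$. For $\Lambda$ and $B$ as in (5.5), we obtain
$$E\Lambda(\xi_h)^2\le c_0^n(4^{r+1}+1)D^2B^2/m_h.\tag{5.7}$$
Take $\Lambda(f)=f[z]$. By Lemma (5.1)(b), a large $C_1$, not depending on $h$, makes $E\xi_h[z]^2\le D^2W_h(z)^2$. Since $(g-\tilde g_h)[z]=(g-Q_hg)[z]-\xi_h[z]$, (5.6) follows.

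The number of subjects used through level $h$ is of order $G(h)$. Stop at the last level that can be completed with $m$ subjects. Then $G(h)\asymp m$, so $h\asymp(m\log^{n-2}m)^{-1/(r+1)}$. From (5.7) and Lemma (5.1)(a),
$$E\xi_h^{(p)}(x)^2\le C\{m^{-1}+h^{2(r-p)}\}.$$

It remains to estimate $(Q_1g)^{(p)}(x)$, which equals $\int Pg$ for a fixed polynomial $P$. The average of $P(X_{s1})Y_s(X_{s1})/\varphi(X_{s1})$ is unbiased for it and has variance $O(1/m)$. Add this average to $\tilde g_h^{(p)}(x)$. By (3.6), the sum has bias $O(h^{r-p})$. ∎

## 6. Explicit Thresholds and the Orders p = 1 and p = 2

We now answer the question with which we began.

**Theorem (6.1)** In model (1.1), assume (i)–(iii) and (1.2), and let $m\to\infty$.

(a) If $r\ge2p+1$, then $R(m,2p+3)\asymp1/m$. If $r>2p+1$, then $mR(m,n)\to v_p$ whenever $n\to\infty$, however slowly.

(b) Let $p+\frac12<r<2p+1$ and $n\sim a\log m/\log\log m$, with $a>0$. Put
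$$a^*=\frac{2p+1-r}{2\kappa(r-p)}.$$
Then $mR(m,n)\to v_p$ if $a>a^*$, and $mR(m,n)\to\infty$ if $a<a^*$.

(c) Let $p<r<p+\frac12$ and $n\sim m^a$, with $a>0$. The two conclusions of (b) hold with $a^*=1/\{2(r-p)\}-1$.

*Proof:* The first statement of (a) follows from Lemma (4.3) and from Theorem (5.1) applied with smoothness $2p+1$. The remaining statements follow from Theorem (4.1) on comparing $h_*^{2(r-p)}$ with $1/m$. In (a), $h_*\le m^{-1/(r+1)}$. In (b), $n^n=m^{a+o(1)}$, so
$$h_*=m^{-\min\{1,\,(1+\kappa a)/(r+1)\}+o(1)}.$$
In (c), $h_*=m^{-1-a+o(1)}$. ∎

Holiday and Hart treat velocity and acceleration with $r=p+2$. For $\gamma(u)=\exp(-u^2/\beta)$ we have $\kappa=\frac12$, $v_1=2\sigma^2/\beta$, and $v_2=12\sigma^2/\beta^2$. Table 1 collects the consequences of Theorems (4.1) and (5.1).

**Table 1. Minimax MSE for $\gamma(u)=\exp(-u^2/\beta)$ and $r=p+2$**

| Measurements per subject | $p=1$ | $p=2$ |
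|---|---|---|
| Fixed $n\ge p+4$ | $\asymp m^{-1}$ | $\asymp(m\log^{n-2}m)^{-4/5}$ |
| $n\sim a\log m/\log\log m$, $0<a<\frac12$ | $\sim v_1/m$ | $m^{-(4+2a)/5+o(1)}$ |
| $n\sim a\log m/\log\log m$, $a>\frac12$ | $\sim v_1/m$ | $\sim v_2/m$ |

On a common equally spaced grid, the discretization term $n^{-4}$ calls for at least order $m^{1/4}$ measurements per subject in both problems. With random times, five give the rate $1/m$ for velocity when $\varphi$ is known. No fixed number does so for acceleration, but slightly more than $\frac12\log m/\log\log m$ give both the rate and the constant of continuous observation.

These results are asymptotic, and the factors $C^k$ in the proofs may be large in samples of practical size. The estimators take $r$ as given, as well as $\alpha$ when $n$ increases. The absence of measurement error is essential, as Theorem (2.1) indicates. We have not determined the rate for $n\le r+1$, the behavior at $a=a^*$, or the threshold at $r=p+\frac12$. Nor have we decided whether the exact logarithmic factor in Theorem (5.1) can be attained without knowledge of $\varphi$.
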